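# Calibration under Unknown Additive Corruptions without Target Labels: Sharp Guarantees for Test-Time Mixup

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers that remain accurate on corrupted inputs often report unreliable confidence on them. We study this robustness–calibration trade-off when the corruption is additive, independent of the example, and otherwise arbitrary and unknown. The learner has clean labeled examples and unlabeled corrupted inputs. We average the test input with suitably chosen random clean inputs, so that the joint law of the mixture and the unknown label is exactly a signed combination of observable laws.

Our main theorem shows that a randomized predictor can have expected calibration error at most $a_n/\sqrt n$, uniformly over all data distributions and all such corruptions, while its accuracy tends to the corrupted Bayes accuracy whenever the clean inputs are bounded. This is possible if and only if $a_n\to\infty$.

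When the class proportions are known, we also recalibrate any given network at a dimension-free $n^{-1/2}$ rate. Mixtures of four inputs suffice for two classes, and $O(K^3)$ inputs suffice for $K$ classes. Up to sampling error, the accuracy lost is at most an observable *Mixup defect*. In high dimension, no method can improve this price by more than a constant factor in the worst case. Finally, a predictor admits bounded, universally unbiased evaluation without target labels only if, on average, it sees the test input through Mixup.

## 1 Introduction

Deep neural networks are increasingly used where a prediction must come with a trustworthy probability. Their test inputs are often noisier than their training data, and both accuracy and calibration deteriorate under such corruptions [2, 3]. Corrupted inputs are easy to collect at deployment, but their labels are not.

One response is augmentation. Mixup [4] trains on averages of examples and can improve calibration [5]. This has been proved for Gaussian models [6] and, with mixtures of several examples, for certain overlapping classes [7]. Hu, Jin, Mukherjee and Paschalidis [1] observed that strong mixing can gain corruption accuracy at the expense of calibration. They reduced the effect empirically with Wasserstein distributionally robust optimization (W-DRO). Their theorem bounds a robust risk on the Mixup distribution, and leaves open whether accuracy and calibration can be guaranteed together on corrupted data.

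A second line of work seeks guarantees under distribution shift. Distribution-free calibration is available under covariate shift with a known or estimable likelihood ratio [8], and under label shift [9]. Additive noise generally violates both models, since it changes both the class-conditional laws and the posterior. Certificates over a ball of perturbations [10, 11] pay for the radius of the ball at every sample size. The closest method to ours is PseudoCal [12], which mixes unlabeled target inputs and calibrates on pseudo-labels. It is supported by experiments and a cluster-assumption argument. Additive corruption can also be treated as deconvolution [16, 17], where rates can be logarithmic [18].

We show that Mixup at test time transfers the corruption from an unlabeled input to a labeled one, without estimating the noise. To our knowledge, this gives the first distribution-free calibration rate under arbitrary unknown additive corruption without target labels. For corruptions independent of the example, our contributions are as follows.

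1. We determine exactly which uniform calibration rates are compatible with Bayes consistency on bounded data, allowing randomized predictors (Theorem 3.2).
2. For known class proportions, we recalibrate any network at a dimension-free parametric rate and determine the worst-case order of the accuracy cost in high dimension (Theorems 3.3–3.5).
3. We characterize the predictors that admit bounded, universally unbiased evaluation without target labels (Theorem 3.6).
4. We show that W-DRO terms are needed only for the non-additive part of a corruption (Proposition 3.7).

## 2 Method

Let $(X,Y)\sim P$ on $\mathbb R^d\times[K]$, with $K\ge2$ and class proportions $\mu=(\mu_1,\dots,\mu_K)$. A corrupted example is
$$(X',Y)=(X+N,Y),\qquad N\text{ independent of }(X,Y).$$
The law of $N$ is unknown and unrestricted. We observe independent clean examples and independent copies of $X'$.

**Exchanging labels.** Take i.i.d. clean examples $Z_j=(X_j,Y_j)$, $0\le j\le k$. Mix the corrupted input $X_0+N$ with the other $k$ inputs, its *partners*:
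$$W=\frac{(X_0+N)+X_1+\dots+X_k}{k+1}.$$
The mixture does not record which input carried the noise. For $k=1$, the unobserved pair $(W,Y_0)$ therefore has the same law as the observed pair $(W,Y_1)$. The same symmetry limits any classifier of $W$ to accuracy $(1+\sum_a\mu_a^2)/2$, because it cannot tell the two labels apart. We need a way to choose partners that keeps the identity and removes this ambiguity.

A *design* is a function $A=\sum_{j=1}^kA_j\ge0$ of $(Z_1,\dots,Z_k)$, where each $A_j$ is bounded and does not depend on $Z_j$. The $A_j$ may be negative. Partners are drawn from $P^k$ reweighted by $A/\mathbb EA$. Swapping $Z_0$ and $Z_j$ in the $j$th term gives, for every bounded $\phi$,
$$\mathbb E[A\,\phi(W,Y_0)]=\sum_{j=1}^k\mathbb E[A_j\,\phi(W,Y_j)].\tag{1}$$
Only clean labels appear on the right.

**Label designs.** Suppose that $\mu$ is known and positive, and that we can sample each clean class-conditional law $P_a$. Designs that use only labels are conveniently written as polynomials. A *label design* is a homogeneous polynomial of degree $k$,
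$$R(\zeta)=\sum_cR_c\zeta^c=\Big(\sum_a\mu_a\zeta_a\Big)T(\zeta),\qquad R_c\ge0,\quad\sum_cR_c=1.$$
We draw a count vector $C=c$ with probability $R_c$, and then $c_a$ partners from each class $a$. Let $\kappa=\sum_u|T_u|$ be the sum of the absolute coefficients of $T$.

An *audit mixture* $W^\circ$ averages three ingredients:

- an unlabeled corrupted input;
- a clean input, with label $Y^\circ\sim\mu$;
- $k-1$ clean inputs whose class counts equal $u$ with probability $|T_u|/\kappa$.

Give it the sign $S=\operatorname{sign}T_u$. Then
$$\mathbb E\,\phi(W,Y)=\kappa\,\mathbb E[S\,\phi(W^\circ,Y^\circ)].\tag{2}$$
To see this, let $P_N$ be the noise law and evaluate polynomials by convolution. For each class $a$,
$$(\mu_aP_a*P_N)*R(P_1,\dots,P_K)=\mu_aP_a*\Big(P_N*\sum_b\mu_bP_b\Big)*T(P_1,\dots,P_K),$$
and the middle factor on the right is the law of $X'$.

A label design is *separated* if distinct count vectors in its support are at $\ell_1$ distance at least 4. For two classes, the factorization of a sum of cubes gives one:
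$$R=\frac{\mu_1^3\zeta_1^3+\mu_2^3\zeta_2^3}{\mu_1^3+\mu_2^3},\qquad T=\frac{\mu_1^2\zeta_1^2-\mu_1\mu_2\zeta_1\zeta_2+\mu_2^2\zeta_2^2}{\mu_1^3+\mu_2^3}.\tag{3}$$
Here the test input is mixed with three clean inputs from one random class. The mixture contains 0, 1, 3 or 4 inputs of the first class, and this number determines the test label.

**Unmixing.** Given a network $f:\mathbb R^d\to\Delta_K$ and a separated design, let $\hat s(W)$ be the $s$-component of a minimizer of
$$\|(k+1)f(W)-c-s\|_1\quad\text{over }c\in\operatorname{supp}R,\ s\in\Delta_K.$$
The *Mixup defect* of $f$ is
$$\delta(f)=\Pr\big(\arg\max\hat s(W)\ne\arg\max f(X')\big).$$
It can be estimated without corrupted labels.

**Recalibration.** Fix a decoder $g:\mathbb R^d\to[B]$, chosen independently of the following samples.

1. From $n$ audit mixtures, form the table $\hat p(b,a)=\frac\kappa n\sum_iS_i\mathbf 1\{g(W_i^\circ)=b,\ Y_i^\circ=a\}$.
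2. Store $n$ further independent partner tuples drawn from the design.
3. Mix each test input with a uniformly chosen stored tuple. Output the normalized positive part of row $g(W)$ of $\hat p$, or the uniform vector if that part is zero.

This uses $n$ corrupted inputs and $2kn$ clean examples.

Step 3 is histogram binning [19]. Mixing test inputs with clean ones was proposed as an adversarial defense in [13]. Symmetry was used in [14] to remove one label from the Mixup loss, and the case $k=1$ of (2) has the algebra of the cross-relation in blind channel identification [15]. The key step here is to obtain a nonnegative, separated $R$ from a signed $T$.

## 3 Results

### 3.1 Metrics

A possibly randomized predictor outputs $F\in\Delta_K$ on input $X'$. We use
$$\mathrm{Acc}=\Pr(\arg\max F=Y),\qquad \mathrm{CE}=\tfrac12\,\mathbb E\big\|\mathbb E[e_Y\mid F]-F\big\|_1.$$
Both are conditional on the samples used to build the predictor, and both average over its test-time randomness. CE bounds the usual top-label expected calibration error (ECE) for every choice of confidence bins. We write $\mathrm{Acc}^*$ for the Bayes accuracy of predicting $Y$ from $X'$. Proofs are in Appendices B–D.

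### 3.2 Uniform Calibration and Bayes Accuracy

No training method, with or without W-DRO, can make one informative predictor exactly calibrated across a range of Gaussian noise severities.

**Proposition 3.1.** Let $X$ be bounded. If a fixed predictor has $\mathrm{CE}=0$ under $N\sim\mathcal N(0,\sigma^2I)$ for every $\sigma$ in a nondegenerate interval, then it outputs $\mu$ almost surely at Lebesgue-almost every input.

Unlabeled corrupted inputs allow much more.

**Theorem 3.2.** Fix $d\ge1$, $K\ge2$ and a positive sequence $(a_n)$. Consider procedures that map $n$ clean labeled examples and $n$ unlabeled corrupted inputs to a randomized predictor. There is a procedure satisfying

1. $\sup_{P,N}\mathbb E\,\mathrm{CE}\le a_n/\sqrt n$ for all sufficiently large $n$, and
2. $\mathbb E\,\mathrm{Acc}\to\mathrm{Acc}^*$ for every $P$ with bounded inputs and every $N$,

if and only if $a_n\to\infty$.

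**Remark.** The supremum is over all distributions, with no smoothness, density or moment assumption, and $\mu$ need not be known. With corrupted labels, binning the decisions of a consistent classifier gives the rate $n^{-1/2}$. The missing labels therefore cost an arbitrarily slowly growing factor, and this factor cannot be removed. Property 2 comes with no rate.

### 3.3 Corruption Robustness–Calibration Trade-off

We next turn to finite samples, in the setting of label designs.

**Theorem 3.3.** For every positive $\mu$ there is a separated label design with $k\le12K^3$ and $\kappa\le42K^5$. For $K=2$, design (3) has $k=3$ and $\kappa\le3$. Every separated label design has $k\ge K+1$.

**Theorem 3.4.** Suppose that $\mu$ is known and positive. Fix a label design and put $\varepsilon_n=(1+\kappa)\sqrt{BK/n}$. For every $d$, every $P$ with proportions $\mu$, every $N$ and every decoder, the recalibrated predictor satisfies
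$$\mathbb E\,\mathrm{CE}\le\varepsilon_n.$$
Suppose further that the design is separated, and that $g(W)$ is the cell of $\hat s(W)$ in a partition of $\Delta_K$ into $B$ cells, each with constant $\arg\max$. Then
$$\mathbb E\,\mathrm{Acc}\ge\mathrm{Acc}(f)-\delta(f)-\varepsilon_n.$$
Moreover, the unmixed score satisfies
$$\|\hat s(W)-f(X')\|_1\le2(k+1)\Big\|f(W)-\frac{f(X')+C}{k+1}\Big\|_1.\tag{4}$$

**Remark.** Calibration requires nothing of the network. By (4), its scores are also retained when it is nearly linear on the mixtures, which is the behavior Mixup training encourages. For two classes, $\varepsilon_n\le4\sqrt{2B/n}$. For many classes, applying (3) to each class against the rest gives classwise calibration with four-input mixtures.

A zero defect is compatible with a harmful corruption. Let an affine score equal the label $Y\in\{0,1\}$ on clean data, and let $f$ clip it to $[0,1]$. If the noise changes the score by less than 1, then $\hat s(W)=f(X')$ under (3), although the corrupted error can be $1/2$.

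The defect cannot be avoided by another method, even for a predictor that is robust in the W-DRO sense.

**Theorem 3.5.** Let $d\ge3$ and $0<\delta\le1$. There are a balanced binary distribution $P$ on $[0,1]^d$, a predictor $f$ and bounded corruptions $N_0,N_1$ with the following properties.

- The class probabilities of $f$ are 3-Lipschitz in $\ell_\infty$.
- The predictor $f$ outputs $e_Y$ on clean data and under $N_0$.
- Under both corruptions, $\delta(f)\le\delta$ for design (3).

Every procedure that knows $P$ and $f$ and sees $n$ unlabeled corrupted inputs returns a predictor with
$$\mathbb E_0\big[\mathrm{Acc}_0(f)-\mathrm{Acc}_0\big]+\max_{t\in\{0,1\}}\mathbb E_t\,\mathrm{CE}_t\ \ge\ \frac\delta8-(n+2)2^{1-d},$$
where the subscript $t$ refers to $N_t$.

Thus, for two classes and $\delta^{-2}\ll n\ll\delta2^d$, the worst-case accuracy loss plus the worst-case calibration error has optimal order $\delta$ over problems with defect at most $\delta$.

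### 3.4 The Roles of Mixup and W-DRO

Let $\phi(x;Z_1,\dots,Z_m)$ be bounded. For example, it may be the probability that a predictor using $m$ clean examples assigns $x$ to a given bin. Call $\phi$ *auditable* if, for each class $a$, some bounded statistic of finitely many clean examples and unlabeled corrupted inputs is unbiased for
$$\mathbb E\big[\phi(X';Z_1,\dots,Z_m)\mathbf 1\{Y=a\}\big]$$
under every $P$ and $N$.

**Theorem 3.6.** A function $\phi$ is auditable if and only if there are an integer $l\ge1$ and a bounded function $G$ such that, for every $x$ and $P$,
$$\mathbb E\,\phi(x;Z_1,\dots,Z_m)=\mathbb E\,G\Big(\frac{x+X_1}2;Z_2,\dots,Z_l\Big).$$
In particular, a function of $x$ alone is auditable only if it is constant.

Real corruptions may be only approximately additive. Let $D_\rho$ and $D_\rho^\circ$ be the probabilities that $g$ is nonconstant on the closed ball of radius $\rho/(k+1)$ around $W$ and $W^\circ$, respectively. These are $W_\infty$-robust errors of the decoder against its own predictions, so they involve no corrupted labels.

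**Proposition 3.7.** Suppose that the corrupted example can be coupled with an additive one $(X+N,Y)$ so that the labels agree and the inputs differ by at most $\rho$ in a given norm. Then Theorem 3.4 holds with $\varepsilon_n$ replaced by $\varepsilon_n+2D_\rho+2\kappa D_\rho^\circ$.

## 4 Conclusion and Discussion

Under independent additive corruption of bounded data, nearly parametric calibration is compatible with Bayes-optimal limiting accuracy, without corrupted labels. At finite sample sizes in high dimension a trade-off remains, and the Mixup defect determines its worst-case order.

Our predictors are randomized. The procedure behind Theorem 3.2 enumerates designs and is not efficient, and the multiclass design may have support exponential in $K$. Clipping, compression and signal-dependent noise are covered only through Proposition 3.7. We report no experiments, so the size of the defect for trained image networks remains to be measured. The gap between $K+1$ and $O(K^3)$ partners is also open.

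## References

[1] J. Hu, Y. Jin, D. Mukherjee, I. Ch. Paschalidis. Improving Mixup calibration with Wasserstein distributionally robust optimization. arXiv, 2025.

[2] D. Hendrycks, T. Dietterich. Benchmarking neural network robustness to common corruptions and perturbations. ICLR, 2019.

[3] Y. Ovadia et al. Can you trust your model's uncertainty? Evaluating predictive uncertainty under dataset shift. NeurIPS, 2019.

[4] H. Zhang, M. Cissé, Y. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. ICLR, 2018.

[5] S. Thulasidasan et al. On mixup training: Improved calibration and predictive uncertainty for deep neural networks. NeurIPS, 2019.

[6] L. Zhang, Z. Deng, K. Kawaguchi, J. Zou. When and how Mixup improves calibration. ICML, 2022.

[7] M. Chidambaram, R. Ge. On the limitations of temperature scaling for distributions with overlaps. ICLR, 2024.

[8] C. Gupta, A. Podkopaev, A. Ramdas. Distribution-free binary classification: prediction sets, confidence intervals and calibration. NeurIPS, 2020.

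[9] A. Podkopaev, A. Ramdas. Distribution-free uncertainty quantification for classification under label shift. UAI, 2021.

[10] C. Emde, F. Pinto, T. Lukasiewicz, P. Torr, A. Bibi. Towards certification of uncertainty calibration under adversarial attacks. arXiv:2405.13922.

[11] K. Long, Y. Zhao, P. Mestres, L. Lindemann, N. Atanasov, J. Cortés. A unified perspective on conformal prediction and Wasserstein distributionally robust optimization for uncertainty quantification. arXiv:2608.29789.

[12] D. Hu, J. Liang, X. Wang, C.-S. Foo. PseudoCal: A source-free approach to unsupervised uncertainty calibration in domain adaptation. arXiv:2307.07489.

[13] T. Pang, K. Xu, J. Zhu. Mixup inference: Better exploiting Mixup to defend adversarial attacks. ICLR, 2020.

[14] G. Archambault, Y. Mao, H. Guo, R. Zhang. MixUp as directional adversarial training. arXiv:1906.06875.

[15] G. Xu, H. Liu, L. Tong, T. Kailath. A least-squares approach to blind channel identification. IEEE Trans. Signal Processing, 1995.

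[16] L. Devroye. Consistent deconvolution in density estimation. Canadian J. Statistics, 1989.

[17] J. Johannes. Deconvolution with unknown error distribution. Ann. Statistics, 2009.

[18] J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. Ann. Statistics, 1991.

[19] B. Zadrozny, C. Elkan. Obtaining calibrated probability estimates from decision trees and naive Bayesian classifiers. ICML, 2001.

[20] I. Bárány. A generalization of Carathéodory's theorem. Discrete Mathematics, 1982.

[21] P. Halmos. The theory of unbiased estimation. Ann. Math. Statistics, 1946.

## A Notations

The probability simplex is $\Delta_K$, with vertices $e_a$. The set $\mathcal C_k$ consists of the nonnegative integer vectors of length $K$ with sum $k$. Norms of tables and polynomials are norms of their entries and coefficients. For a table $p$, put $V(p)=\sum_b\max_ap(b,a)$. This function is convex and 1-Lipschitz in $\ell_1$.

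The mean confidence is $\mathrm{Conf}=\mathbb E\max_aF_a$, and $|\mathrm{Conf}-\mathrm{Acc}|\le\mathrm{CE}\le1$. The tuple $z_{-j}$ omits $z_j$. All functions are measurable, and ties are broken by fixed measurable rules.

## B Auxiliary Lemmas

**Lemma B.1.** Let $\tilde p$ be the joint law of a bin and a label, and let $\hat p$ be any real table. The predictor that outputs the normalized positive part of the bin's row of $\hat p$ satisfies
$$\mathrm{CE}\le\|\hat p-\tilde p\|_1,\qquad\mathrm{Acc}\ge V(\tilde p)-\|\hat p-\tilde p\|_1.$$

*Proof.* Taking positive parts does not increase the error, so assume $\hat p\ge0$. If $F_b$ is the output in bin $b$, then $\hat p_b=\|\hat p_b\|_1F_b$. Hence
$$\big\|\tilde p_b-\|\tilde p_b\|_1F_b\big\|_1\le2\|\tilde p_b-\hat p_b\|_1.$$
Sum over $b$ and divide by two. Merging bins with equal outputs can only decrease the left side. For accuracy, maximizing $\hat p_b$ in place of $\tilde p_b$ loses at most $\|\hat p_b-\tilde p_b\|_1$ in row $b$. ∎

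The next lemma adapts Bárány's proof of the colorful Carathéodory theorem [20] to bounded weights.

**Lemma B.2.** Let $E_1,\dots,E_M\subset\mathbb R^q$ be finite sets, each containing $0$ in its convex hull, with $M\ge2q+1$. There are $v_i\in E_i$ and $t_i\in[0,1]$ with $\sum_it_i=q$ and $\sum_it_iv_i=0$.

*Proof.* Minimize the Euclidean norm of $x=\sum_it_iv_i$ over all choices with $\sum_it_i=q$, and suppose $x\ne0$. With the $v_i$ and $x$ fixed, take $t$ to be a vertex of the feasible polytope. There are $q+1$ equality constraints, so at most $q+1$ weights are fractional. If any is fractional, at most $q-1$ weights equal one. Thus at most $2q$ weights are nonzero, and some $t_j=0$.

Choose $v_j\in E_j$ with $\langle v_j,x\rangle\le0$. Since $\sum_it_i\langle v_i,x\rangle>0$, some $i$ has $t_i>0$ and $\langle v_i,x\rangle>0$. Moving a little weight from $i$ to $j$ decreases $\|x\|_2$, a contradiction. ∎

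**Lemma B.3.** Let $U$ be uniform on $\{0,1\}^m$. Independently, let $N_t$ be uniform on the even-sum vertices with probability $1-t$, and uniform on the odd-sum vertices otherwise. The law $Q_t$ of $U+N_t$ satisfies
$$\mathrm{TV}(Q_t,Q_{t'})=|t-t'|2^{-m},\qquad\chi^2(Q_{1/4+s}\,\|\,Q_{1/4})\le8s^22^{-m}.$$

*Proof.* The generating function of $Q_t$ is
$$4^{-m}\Big[\prod_i(1+\zeta_i)^2+(1-2t)\prod_i(1-\zeta_i^2)\Big].$$
Thus $Q_t=(1+(1-2t)\lambda)Q_{1/2}$, where $\lambda(x)=\prod_i(1-x_i)\in\{0,\pm1\}$ and $Q_{1/2}(\lambda\ne0)=2^{-m}$. Both claims follow, the second using $1+\lambda/2\ge1/2$. ∎

## C Calibration Analysis

### C.1 Proof of Theorem 3.3

**Two classes.** For (3), $\kappa=(1-\mu_1\mu_2)/(1-3\mu_1\mu_2)\le3$.

**Construction for $K\ge3$.** Choose a prime $\ell\in[K,2K]$ and set $k=3(K-1)\ell^2\le12K^3$. Consider homogeneous polynomials of degree $k$ modulo multiples of $\sum_a\mu_a\zeta_a$. This quotient has dimension
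$$q=|\mathcal C_k|-|\mathcal C_{k-1}|=\frac{K-1}k|\mathcal C_{k-1}|=\frac{|\mathcal C_{k-1}|}{3\ell^2}.$$
Partition $\mathcal C_{k-1}$ by the power sums $(\sum_aau_a,\sum_aa^2u_a)$ modulo $\ell$, as in the usual construction of Sidon sets. Some part $\{u^1,\dots,u^M\}$ has $M\ge3q$ elements.

Two members at $\ell_1$ distance at most 4 differ by $e_a+e_b-e_{a'}-e_{b'}$. Over a field of odd characteristic, the sum and the sum of squares determine an unordered pair, so this difference is zero. Distinct members are therefore at distance at least 6.

Let $E_i$ be the image in the quotient of $\{\zeta^{u^i+e_a}:a\in[K]\}$. Its $\mu$-weighted mean is zero. By Lemma B.2, there are $a_i$ and $t_i\in[0,1]$ such that
$$R=\frac1q\sum_it_i\zeta^{u^i+e_{a_i}}$$
is a label design. Its support points are at distance at least $6-2=4$, and $\|R\|_2^2\le1/q$.

**Bound for $\kappa$.** Suppose that $r(\zeta)=(\zeta+\beta)h(\zeta)$ in one variable, with $\deg h\le k-1$. For $0\le j\le k-1$, solving for the coefficients from either end gives
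$$h_j=\sum_{i=0}^{k-1}(-\beta)^ir_{j+1+i},\qquad h_j=\beta^{-1}\sum_{i=0}^{k-1}(-1/\beta)^ir_{j-i}.$$
Use the first formula if $|\beta|\le1$ and the second otherwise. In both cases $\|h\|_2\le k\|r\|_2$.

Apply this in a variable $\zeta_a$ with $\mu_a\ge1/K$, and integrate the squared inequality over the other variables on the unit circle. Parseval's identity gives $\|T\|_2\le kK\|R\|_2$. Hence
$$\kappa\le|\mathcal C_{k-1}|^{1/2}\,kKq^{-1/2}=\sqrt3\,\ell kK\le42K^5.$$

**Lower bound for $k$.** Rescale the variables so that $R=(\sum_a\zeta_a)T$. In this paragraph, use the Fischer inner product $\langle\zeta^c,\zeta^{c'}\rangle=c!\,\mathbf 1\{c=c'\}$, for which $\partial_a$ is adjoint to multiplication by $\zeta_a$. Put $\partial=\sum_a\partial_a$.

Separation makes the supports of the $\partial_aR$ disjoint. By Euler's identity,
$$\|\partial R\|^2=\sum_a\|\partial_aR\|^2=k\|R\|^2.$$
Therefore $\|R\|^2=\langle T,\partial R\rangle\le\sqrt k\,\|T\|\|R\|$. Also $\partial R=KT+(\sum_a\zeta_a)\partial T$, so
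$$K\|T\|^2+\|\partial T\|^2=\|R\|^2\le k\|T\|^2.$$
Thus $k\ge K\ge2$. Finally, $(\partial T)(\mathbf 1)=(k-1)T(\mathbf 1)>0$, so $\partial T\ne0$ and $k>K$. ∎

### C.2 Proofs of Theorem 3.4 and Proposition 3.7

Let $p$ be the law of $(g(W),Y)$ with fresh partners, and let $\tilde p$ be its law given the stored tuples. Decompose
$$\|\hat p-\tilde p\|_1\le\underbrace{\|\hat p-\mathbb E\hat p\|_1}_{B_1}+\underbrace{\|\mathbb E\hat p-p\|_1}_{B_2}+\underbrace{\|p-\tilde p\|_1}_{B_3}.$$

**Bounds for $B_1$ and $B_3$.** The variances of the $BK$ entries of $\hat p$ sum to at most $\kappa^2/n$. By Cauchy–Schwarz, $\mathbb EB_1\le\kappa\sqrt{BK/n}$. The table $\tilde p$ averages $n$ independent probability tables with mean $p$, so likewise $\mathbb EB_3\le\sqrt{BK/n}$.

**Bound for $B_2$.** For additive corruption, $B_2=0$ by (2). Under Proposition 3.7, replace each corrupted input by its coupled additive version. Each mixture moves by at most $\rho/(k+1)$. The table $p$ changes by at most $2D_\rho$, and $\mathbb E\hat p$ changes by at most $2\kappa D_\rho^\circ$. The new tables agree by (2), so $B_2\le2D_\rho+2\kappa D_\rho^\circ$.

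Lemma B.1 now gives the calibration bounds. It also gives the accuracy bounds, because
$$\mathbb EV(\tilde p)\ge V(p)\ge\Pr(\arg\max\hat s(W)=Y)\ge\mathrm{Acc}(f)-\delta(f).$$

**Proof of (4).** Put $\xi=(k+1)f(W)-f(X')-C$, and let $(\hat c,\hat s)$ be the unmixing minimizer. Then
$$\|\hat c+\hat s-C-f(X')\|_1\le2\|\xi\|_1.$$
If $\hat c=C$, this is (4). Otherwise the left side is at least $4-2=2\ge\|\hat s-f(X')\|_1$, and (4) again follows. ∎

### C.3 Proof of Theorem 3.2: Sufficiency

We construct a countable family of designs that are valid for every distribution. We then show that, for bounded data, some member loses arbitrarily little accuracy.

**The designs.** Choose rational numbers $L,\epsilon>0$, a vector $t\in\mathbb Q^d$ and positive integers $r,l$. For $\nu\in\{-r,\dots,r\}^d$, put $\chi_\nu(x)=\exp(2\pi i\langle\nu,x\rangle/L)$ and choose $b_\nu\in\mathbb Q+i\mathbb Q$. Let $J=\sum_\nu c_\nu\chi_\nu$ be the product Fejér kernel of order $r$ and period $L$. It is nonnegative, has mean one over a period, and has $c_\nu\ge0$.

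With $k=2l$ partners, define
$$\Sigma=\sum_{j=1}^kX_j,\qquad U_\nu=\prod_{j\le l}(\chi_\nu(X_j)-b_\nu),\qquad U'_\nu=\prod_{j>l}(\chi_\nu(X_j)-b_\nu),$$
$$A=\epsilon+J(\Sigma-t)+\sum_\nu c_\nu\Big[\frac{|U_\nu|^2+|U'_\nu|^2}2-\operatorname{Re}\big(\chi_\nu(-t)U_\nu U'_\nu\big)\Big].\tag{5}$$
Each bracket is nonnegative, so $A\ge\epsilon+J(\Sigma-t)$. When the products $U_\nu U'_\nu$ are expanded, the terms involving all $k$ partners cancel $J(\Sigma-t)$. Every remaining term is bounded and omits a partner. Thus $A$ is a design.

Let $\widehat X$ be the representative of $(k+1)W-t$ modulo $L\mathbb Z^d$ in $[-L/2,L/2)^d$. Use the decoder $g(W)=h(\widehat X)$, where $h:\mathbb R^d\to[K]$ is constant on each cell of a finite dyadic grid and outside the grid. There are countably many pairs $(A,g)$.

**Approximation.** Fix $P$ with bounded inputs, a corruption $N$ and $\gamma>0$. By inner regularity, the Bayes decision regions contain disjoint compact sets $H_a$ that together carry all but $\gamma$ of the law of $X'$. Choose $h$ and a rational $\epsilon\le\gamma$ so that $h=a$ on the closed $\ell_\infty$ neighborhood of radius $\epsilon$ of each $H_a$. Choose $L_0$ so that these neighborhoods lie in $(-L_0/2,L_0/2)^d$. Put
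$$\omega(x)=\min\{1,\operatorname{dist}_\infty(x,L\mathbb Z^d)/\epsilon\}.$$
Choose the other parameters in the following order.

1. Take $r$ so large that the mean of $J\omega$ over a period is below $\epsilon$ for all $L\in[L_0,2L_0]$.
2. Take a rational $L$ in this interval with $\mathbb E\chi_\nu(X)\ne0$ for all $\nu$. This is possible because each function $s\mapsto\mathbb Ee^{is\langle\nu,X\rangle}$ is entire and equals 1 at zero.
3. Take $b_\nu$ so close to $\mathbb E\chi_\nu(X)$ that $\theta=\max_\nu\mathbb E|\chi_\nu(X)-b_\nu|^2<1$.
4. Take $l$ with $2\theta^l\sum_\nu c_\nu\le\epsilon$. Since $\mathbb E|U_\nu|^2=\mathbb E|U'_\nu|^2\le\theta^l$, (5) gives $\mathbb E[A-J(\Sigma-t)]\le2\epsilon$ for every $t$.

The continuous function
$$t\mapsto\mathbb E[(J\omega)(\Sigma-t)]+2\epsilon-3\epsilon\,\mathbb EJ(\Sigma-t)$$
has negative mean over a period, so it is negative at some rational $t$. For that $t$,
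$$\mathbb E[A\,\omega(\Sigma-t)]\le\mathbb E[(J\omega)(\Sigma-t)]+2\epsilon<3\epsilon\,\mathbb EA.$$
Under the partner law, $\Sigma-t$ is therefore within $\epsilon$ of $L\mathbb Z^d$ with probability at least $1-3\epsilon$. On this event, $X'\in H_a$ implies $\|\widehat X-X'\|_\infty\le\epsilon$ and hence $g(W)=a$. Consequently,
$$\Pr(g(W)=Y)\ge\mathrm{Acc}^*-4\gamma.\tag{6}$$

**Estimation.** Enumerate the pairs $(A,g)$ by $i=1,2,\dots$. Let pair $i$ have $k_i$ partners, let $p_i$ be its law of $(g(W),Y)$, and put $M_i=\sum_j\|A_j\|_\infty/\inf A$. When $n\ge2k_i$, divide each half of the clean sample into $n_i=\lfloor n/(2k_i)\rfloor$ tuples. Mix each tuple from the first half with its own corrupted input, and set
$$\hat p_i(b,a)=\frac{\sum_s\sum_jA_j^{(s)}\mathbf 1\{g(W^{(s)})=b,\ Y_j^{(s)}=a\}}{\sum_sA^{(s)}},$$
where $s$ indexes the tuples.

Subtract $p_i(b,a)$. By (1), the resulting numerator is a sum of $n_i$ independent centered variables, each bounded by $\sum_j\|A_j\|_\infty$. The denominator is at least $n_i\inf A$. Hence
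$$\mathbb E\|\hat p_i-p_i\|_1\le K^2M_i/\sqrt{n_i}\le C_i/\sqrt n,\qquad C_i=2K^2M_i\sqrt{k_i}.$$

At test time, draw a tuple from the second half with probability proportional to $A$. The resulting table $\tilde p_i$ is the $A$-weighted average of the tables conditional on each tuple. The same argument gives $\mathbb E\|\tilde p_i-p_i\|_1\le C_i/\sqrt n$. The constants $C_i$ do not depend on $P$ or $N$.

**Selection.** We may replace $a_n$ by $\min\{a_n,n^{1/4}\}$. Let $I_n$ be the largest $I\le n$ with $2\sum_{i\le I}C_i\le a_n$ and $2\max_{i\le I}k_i\le n$. It exists for large $n$ and tends to infinity. Select $i\le I_n$ maximizing $V(\hat p_i)$, and use the predictor of Lemma B.1. The total error
$$\mathcal E=\sum_{i\le I_n}\big(\|\hat p_i-p_i\|_1+\|\tilde p_i-p_i\|_1\big)$$
has mean at most $a_n/\sqrt n$. Lemma B.1 and the Lipschitz property of $V$ give
$$\mathrm{CE}\le\mathcal E,\qquad\mathrm{Acc}\ge\max_{i\le I_n}V(p_i)-3\mathcal E.$$
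The first inequality is property 1. The second, with (6) and $\mathrm{Acc}\le\mathrm{Acc}^*$, gives property 2. ∎

### C.4 Proof of Theorem 3.2: Necessity

Fix $m\ge4$, take $U$ and $N_t$ from Lemma B.3, and let $Y$ be the parity of $\sum_iU_i$. Map inputs and noise into $\mathbb R^d$ by $u\mapsto(\sum_iu_i/m,0,\dots,0)$. Any procedure on these data is also a procedure on the original cube data.

Under $N_0$, the label is the parity of the corrupted sum. Under $N_1$, it is the opposite parity. Thus $\mathrm{Acc}^*_{1/4}\ge3/4$, while Lemma B.3 gives, for every predictor,
$$\mathrm{Acc}_{1/2}=\tfrac12(\mathrm{Acc}_0+\mathrm{Acc}_1)\le\tfrac12+2^{-m-1}.$$

Run a procedure satisfying property 2 at $t=1/4$. Since $\mathrm{Acc}\le\mathrm{Acc}^*$, for large $n$ it has $\mathrm{Acc}_{1/4}\ge11/16$ with probability at least $3/4$. For the returned predictor, $\Gamma_t=\mathrm{Conf}_t-\mathrm{Acc}_t$ is affine in $t$. On this event,
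$$\Gamma_{1/2}-\Gamma_{1/4}\ge\tfrac3{16}-2^{-m-1}-2^{-m-2}\ge\tfrac18.$$
Its slope is then at least $1/2$, so $\mathrm{CE}_{1/4}+\mathrm{CE}_{1/4+s}\ge s/2$ for $0<s\le3/4$.

Take $s=2^{m/2}/(8\sqrt n)$. By Lemma B.3, the bound $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, the samples at $1/4$ and $1/4+s$ are within total variation $1/4$. Therefore
$$\Pr\nolimits_{1/4}(\mathrm{CE}_{1/4}\ge s/4)+\Pr\nolimits_{1/4+s}(\mathrm{CE}_{1/4+s}\ge s/4)\ge\tfrac12.$$
One of the two expected calibration errors is at least $s/16$. Property 1 forces $\liminf a_n\ge2^{m/2}/128$, and $m$ is arbitrary. ∎

### C.5 Proof of Theorem 3.5

Put $m=d-2$ and $\epsilon=\delta/4$, and use labels $\{0,1\}$. An input is $(U,v)$, with $U$ uniform on $\{0,1\}^m$ and a flag $v=(v_0,v_1)$.

- With probability $1-\epsilon$, the label is uniform and independent of $U$, and $v=e_Y$.
- With probability $\epsilon$, the label is the parity of $\sum_iU_i$, and $v=0$.

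Add $N_0$ or $N_1$ from Lemma B.3 to $U$. The flag is independent of $U$, so the two corrupted input laws are at total variation distance $2^{-m}$.

Let $\varphi(u)$ be the $\ell_\infty$ distance from $u$ to the even-sum points of $\mathbb Z^m$. It equals the parity on $\mathbb Z^m$. Let $f$ assign class 1 the probability
$$\operatorname{clip}_{[0,1]}\big(v_1+\min\{1-v_0-v_1,\ \varphi(u)\}\big).$$
This is 3-Lipschitz and equals $Y$ on clean data and under $N_0$. If all four inputs in a mixture have nonzero flags, the right side of (4) vanishes. Thus $\delta(f)\le4\epsilon=\delta$ under either corruption.

On inputs with $v=0$, the two corruptions assign opposite labels. Every fixed randomized predictor therefore satisfies
$$\mathrm{Acc}_0+\mathrm{Acc}_1\le2-\epsilon+2^{-m}.$$
Its mean confidences differ by at most $2^{-m}$, so also
$$\mathrm{Acc}_0-\mathrm{Acc}_1\le\mathrm{CE}_0+\mathrm{CE}_1+2^{-m}.$$
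Add these inequalities and take expectations under $N_0$. Since $\mathbb E_0\mathrm{CE}_1\le\mathbb E_1\mathrm{CE}_1+n2^{-m}$, we obtain
$$\mathbb E_0[1-\mathrm{Acc}_0]+\max_t\mathbb E_t\mathrm{CE}_t\ge\epsilon/2-(n+2)2^{-m-1}.$$
This is the claim. ∎

## D Additional Proofs

### D.1 Proof of Theorem 3.6

If $G$ exists, swapping $Z_0$ and $Z_1$ shows that $G((X'+X_1)/2;Z_2,\dots,Z_l)\mathbf 1\{Y_1=a\}$ is the required statistic.

Conversely, suppose that $\phi$ is auditable, and fix a class $a$.

**Reduction to one corrupted input.** Let $N=u$ with probability $t$, and $N=0$ otherwise. The target expectation is affine in $t$, so its value at 1 is its value at 0 plus its derivative at 0. The mean of the unbiased statistic is a polynomial in $t$. Its value and derivative at 0 are fixed linear combinations of terms in which at most one input is shifted by $u$. Hence there is a bounded $\psi$ such that, for all $P$ and $u$,
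$$\mathbb E[\phi(X_0+u;Z_{1:l})\mathbf 1\{Y_0=a\}]=\mathbb E\,\psi(X_0+u;Z_{1:l}).$$
Here we have padded both functions to a common number $l\ge1$ of clean arguments and symmetrized in those arguments. This changes no expectation.

**A pointwise identity.** A symmetric kernel whose i.i.d. expectation vanishes under every finitely supported law is zero. This follows by comparing coefficients in the point masses [21]. Therefore, for all $u,z_0,\dots,z_l$,
$$\sum_{j=0}^l\phi(x_j+u;z_{-j})\mathbf 1\{y_j=a\}=\sum_{j=0}^l\psi(x_j+u;z_{-j}).$$
For $w\in\mathbb R^d$, define $\phi_w(z_{1:l})=\phi(w-\sum_{j=1}^lx_j;z_{1:l})$, and define $\psi_w$ similarly. Substituting $u=w-\sum_{j=0}^lx_j$ gives
$$\sum_j\phi_w(z_{-j})\mathbf 1\{y_j=a\}=\sum_j\psi_w(z_{-j}).$$

**Factorization.** Integrate against $\nu^{\otimes(l+1)}$, where $\nu$ is a finitely supported signed measure of total mass zero. The right side vanishes, so
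$$\nu(y=a)\int\phi_w\,d\nu^{\otimes l}=0.$$
Since $K\ge2$, any such $\nu$ can be perturbed along a fixed mass-zero direction to make $\nu(y=a)\ne0$. By continuity, the integral vanishes for all mass-zero $\nu$. Polarization then gives, for a fixed example $z_*$,
$$\int\phi_w\,d\bigotimes_{j=1}^l(\delta_{z_j}-\delta_{z_*})=0.$$
Expanding the product writes $\phi_w(z)=\sum_jG_j(w;z_{-j})$, with each $G_j$ bounded and measurable. Put $w=x+\sum_jx_j$. Each pair $(w,z_{-j})$ is a function of $((x+x_j)/2,z_{-j})$. Taking expectations and relabeling the examples gives $G$.

Finally, suppose that $\phi$ depends on $x$ alone, and fix $x\ne x'$. Let $X$ be uniform on $\{j(x-x'):1\le j\le M\}$. The laws of $x+X_1$ and $x'+X_1$ are at total variation distance $1/M$. Thus $|\phi(x)-\phi(x')|\le2\|G\|_\infty/M$, which tends to zero. ∎

### D.2 Proof of Proposition 3.1

Suppose that the conclusion fails. Then, for some $a$ and $\epsilon>0$, the function $w(x)=\Pr(F_a\ge\mu_a+\epsilon\mid X'=x)$ is positive on a set of positive Lebesgue measure. Put
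$$v(x)=\mathbb E[F_a\mathbf 1\{F_a\ge\mu_a+\epsilon\}\mid X'=x]\ge(\mu_a+\epsilon)w(x).$$
With $\Xi$ standard Gaussian, calibration gives
$$\mathbb E[w(X+\sigma\Xi)\mathbf 1\{Y=a\}]=\mathbb E\,v(X+\sigma\Xi)$$
on the given interval. Both sides are real analytic in $\sigma>0$, so the equality holds for all $\sigma>0$.

Let $\sigma\to\infty$. We have $\mathbb Ew(X+\sigma\Xi)\ge c\sigma^{-d}$ for some $c>0$. On the ball of radius $\sigma^{3/2}$, the Gaussian densities centered at points of the bounded support of $X$ agree up to a uniform factor $1+o(1)$. Their mass outside this ball is $o(\sigma^{-d})$.

The left side of the equality is therefore $(\mu_a+o(1))\,\mathbb Ew(X+\sigma\Xi)$, while the right side is at least $(\mu_a+\epsilon)\,\mathbb Ew(X+\sigma\Xi)$. This is a contradiction. ∎
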